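# Lower bounds and coverage for empirical priors on a monotone density

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin (2017) centered a Dirichlet–Pareto prior for a monotone density on a maximum likelihood estimator, obtained the posterior rate $(\log n/n)^{1/3}$, and asked whether the credible sets are valid confidence sets. I give a negative answer for both versions of his prior, with his Dirichlet and Pareto tuning, at every density on $[0,1]$ that is positive and has a continuous negative derivative.

In the sieve version, with his number of components and a sieve that reaches close enough to zero, the logarithmic factor is sharp, yet the posterior's $L_1$ spread is $o(n^{-1/3})$. The coverage of $L_1$ credible balls and the average coverage of pointwise intervals tend to zero, even after inflation by any factor $o(\sqrt{\log n/\log\log n})$.

In the version centered on Grenander's estimator, for small $y\ge n^{-1/12}$, posterior draws lie below the truth by an amount of exact order $n^{-1/3}\log(1/y)$ on most of $[y/2,y]$. The average coverage of equal-tailed intervals there becomes arbitrarily small as $y$ decreases. The supremum-norm error is at least of order $n^{-1/3}\log n$ on a range where Grenander's estimator attains $(\log n/n)^{1/3}$.

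## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent draws from a non-increasing density $f^\star$ on $(0,\infty)$. The maximum likelihood estimator of Grenander (1956) is a step function whose $L_1$ error has the minimax order $n^{-1/3}$ for bounded, compactly supported densities (Groeneboom, 1985; Birgé, 1989). Confidence statements are harder to come by, partly because the ordinary bootstrap fails (Sen et al., 2010). This makes a posterior distribution attractive. Salomond (2014) and Jongbloed et al. (2021) proved concentration rates for Dirichlet process mixtures of uniforms. Chakraborty and Ghosal (2022) found the limiting coverage of intervals obtained by projecting an unconstrained posterior.

Martin (2017) proposed a mixture of uniforms with a data-centered prior. His theorems concern a *sieve version*, centered on the best mixture with a prescribed number of components, and give the rate $\varepsilon_n=(\log n/n)^{1/3}$ for bounded support. His simulations use a *clinical version*, centered on Grenander's estimator. There the pointwise intervals were usually shorter than those of a Dirichlet process mixture and often covered better, and he left their validity as an open question. Martin and Walker (2019) and Martin and Ning (2020) cite these simulations as evidence that empirical priors can quantify uncertainty, and the latter paper proves coverage results for sparse normal means. I know of no published coverage theorem for Martin's monotone density posterior.

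Here I show that, for smooth, strictly decreasing densities bounded away from zero on $[0,1]$, both versions fail, in different ways. The sieve posterior collapses onto its center, although every one of its mixture locations has a diffuse prior. The clinical posterior acquires a downward bias that its center does not have. At points near the origin, where $f^\star$ is perfectly regular, this bias exceeds Grenander's error by a logarithmic factor.

Undercoverage caused by bias is familiar for Gaussian priors (Cox, 1993; Knapik et al., 2011), and for step function priors in a boundary model (Reiß and Schmidt-Hieber, 2020). The mechanism here is specific to Martin's construction: the weights are nearly frozen, and the locations can move in one direction only. Section 2 describes the prior, Section 3 states the results, and Section 4 proves them.

## 2 The empirical prior

Let $k_\mu=\mu^{-1}1_{(0,\mu]}$. For $\theta=(\omega,\mu)$, with $\omega$ in the simplex $\Delta(S)$, put
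$$f_\theta=\sum_{s=1}^S\omega_sk_{\mu_s},\qquad L_n(\theta)=\prod_{i=1}^nf_\theta(X_i).$$
Given a center $\hat\theta=(\hat\omega,\hat\mu)$, the prior $\Pi_n$ makes $\omega,\mu_1,\dots,\mu_S$ independent, with
$$\omega\sim\mathsf{Dir}(1+c\hat\omega_1,\dots,1+c\hat\omega_S),\qquad \Pi_n(\mu_s>v)=(\hat\mu_s/v)^\delta,\quad v\ge\hat\mu_s .$$
The posterior is $\Pi^n(d\theta)\propto L_n(\theta)\,\Pi_n(d\theta)$. Write $\hat f=f_{\hat\theta}$. Write $\bar f$ for Grenander's estimator, the left derivative of the least concave majorant $\bar F$ of the empirical distribution function $\mathbb F_n$. There are two choices of center.

- **Sieve version.** $S=S_n$ is prescribed, and $\hat\theta$ maximizes $L_n$ over $\Delta(S)\times[t_n,T_n]^S$. I assume $t_n\le1/S_n$ and $T_n\ge1$. Components of positive weight then lie in $[X_{(1)},X_{(n)}]$ whenever $t_n\le X_{(n)}$. Any components of zero weight are placed there too.
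- **Clinical version.** $\hat f=\bar f$, and $\hat\mu_1,\dots,\hat\mu_S$ are its jump points.

The following conditions are in force throughout.

**Condition F.** The density $f^\star$ vanishes outside $[0,1]$ and is continuously differentiable on $[0,1]$, with $f^\star(1)>0$ and $\kappa=\min_{[0,1]}(-f^{\star\prime})>0$.

**Condition P.** For some $\delta_0\in(0,1]$ and all large $n$, the tuning constants satisfy $c=c_n\ge n^{3/2}$ and $\delta=\delta_n\ge\delta_0$.

*Remark 1.* Martin's Theorem 1 takes $S_n\asymp\varepsilon_n^{-1}$, $c_n\asymp n\varepsilon_n^{-2}$ and $\delta_n$ non-decreasing. His simulations take $c_n=0.01\,n^{5/3}(\log n)^{-2/3}$ and $\delta_n=(\log n)/20$. Both choices satisfy Condition P. Some upper bound on $t_n$ is unavoidable, because every density in the model is constant on $(0,t_n]$. The choice $t_n=1/n$, $T_n=\delta_n=1$ meets both his requirements and mine.

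## 3 Posterior concentration and coverage

Fix $\alpha\in(0,1)$. Let $\mathcal C_n(x)$ be the interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $f(x)$. The first theorem compares the spread of the sieve posterior with its error.

**Theorem 1.** *Consider the sieve version under Conditions F and P, with $(\log n)^{10}\le S\le n^{1/3}$. Put*
$$\rho_n=\Big(\frac{S\log\log n}{n}\Big)^{1/2}+\frac1{S\log n}.$$
*For every $\gamma>0$ there is $A$ such that, for all large $n$, with probability at least $1-\gamma$, the posterior gives mass at least $1-1/n$ to the densities satisfying*
$$\|f-\hat f\|_1\le A\rho_n\qquad\text{and}\qquad\frac{\kappa}{4(S+1)}\le\|f-f^\star\|_1\le A\Big(\frac1S+\varepsilon_n\Big).$$

For Martin's choice $S\asymp\varepsilon_n^{-1}$, the error has exact order $\varepsilon_n$, so his logarithmic factor cannot be removed. That part is a simple approximation bound. The substance of the theorem is the radius
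$$\rho_n\asymp n^{-1/3}(\log n)^{-1/6}(\log\log n)^{1/2},$$
which is smaller even than the minimax rate. Inflation by a constant, as in Szabó et al. (2015), is therefore no remedy.

**Corollary 1.** *In the setting of Theorem 1, let $M_n\ge1$ satisfy $M_nS\rho_n\to0$. For $S\asymp\varepsilon_n^{-1}$, this means $M_n=o(\sqrt{\log n/\log\log n})$.*

*(a) Take the smallest $L_1$ ball of posterior probability at least $1-\alpha$ centered at $\hat f$, or at the posterior mean, and multiply its radius by $M_n$. The probability that it contains $f^\star$ tends to zero.*

*(b) Stretch each $\mathcal C_n(x)$ about its midpoint by the factor $M_n$. The Lebesgue measure of the set of $x\in[0,1]$ at which $f^\star(x)$ is covered tends to zero in probability.*

Martin conjectured that the two centers coincide. Under Condition F and his choice of $S$ they do not, since $\hat f$ has error at least $\kappa/\{4(S+1)\}\gg n^{-1/3}$. This is also to be expected from the count of Grenander's jumps in Groeneboom (2011). The clinical version thus needs its own analysis.

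**Theorem 2.** *Consider the clinical version under Conditions F and P, with $\delta_n\le n^{1/5}$. For every $\gamma>0$ there are $A$ and $n_0$ such that the following holds for each $n\ge n_0$ and each $y\in[n^{-1/12},1/8]$. With probability at least $1-\gamma$, the posterior gives mass at least $1-1/n$ to the densities for which*
$$A^{-1}n^{-1/3}\log(1/y)\le f^\star(x)-f(x)\le An^{-1/3}\log(1/y)$$
*at all $x\in[y/2,y]$ outside a set of measure at most $Ay/\log^2(1/y)$.*

The logarithm has a simple source. A component that moves to the right takes mass from every point to its left. The components in each dyadic interval together move enough to lower the density to their left by order $n^{-1/3}$. There are about $\log_2(1/y)$ such intervals to the right of $y$.

**Corollary 2.** *In the setting of Theorem 2:*

*(a) For every $\alpha\in(0,1)$,*
$$\lim_{y_0\downarrow0}\ \limsup_{n\to\infty}\ \sup_{n^{-1/12}\le y\le y_0}\ \frac2y\int_{y/2}^y\mathsf P_{f^\star}\{f^\star(x)\in\mathcal C_n(x)\}\,dx=0 .$$

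*(b) If $M_n=o(\log n)$, then*
$$\mathsf E_{f^\star}\Pi^n\Big(\sup_{n^{-1/12}/2\le x\le1/2}|f(x)-f^\star(x)|\le M_nn^{-1/3}\Big)\to0 .$$

By Fatou's lemma, part (a) supplies sets of positive measure of *fixed* interior points at which the lower limit of the coverage is as small as one likes. This holds whatever the nominal level. On the range in part (b), Grenander's estimator has supremum error $O_P(\varepsilon_n)$ (Durot et al., 2012, Theorem 2.1). The posterior is therefore worse than its own center by a factor of order at least $(\log n)^{2/3}$.

## 4 Proofs

### 4.1 General strategy

I condition on the weights and rescale the displacements $\mu_s-\hat\mu_s$. Shrinking them gives upper bounds, and stretching them gives lower bounds. This is a comparison of energy and entropy, related to the comparison of prior masses at two scales in Ghosal et al. (2000, Theorem 2.4).

Write $b=n^{-1/3}$, $\ell(f)=\sum_i\log f(X_i)$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Step densities are left-continuous, and capital letters denote their distribution functions. Norms are taken over $(0,\infty)$, and $n$ is always large.

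Put $\nu=\mathbb F_n-F^\star$, regarded also as a signed measure, and $D=\bar F-\mathbb F_n\ge0$. Let $x_j=jb$, $I_j=[x_j,x_{j+1})$ and $\mathcal J=\{j:2\le j\le b^{-1}-3\}$. Define
$$Z(x)=\sup_{0\le v\le1}\{|\nu(v)-\nu(x)|-\tfrac\kappa2(v-x)^2\},\qquad\xi_j=1+Z(x_j)/b^2,$$
$$\Xi(y)=1+\frac by\Big[\#\{\text{jumps of }\bar f\text{ in }(0,y]\}+\sum_{j\in\mathcal J,\ j\le2y/b}\xi_j^2\Big].$$

The first lemma collects everything needed about the data. Bounds of this type are classical. I include a proof because I need the number of jumps locally and without a logarithmic loss.

**Lemma 1.** *(a) $\mathsf E_{f^\star}\Xi(y)$ is bounded uniformly in large $n$ and $y\in[n^{-1/12},1]$.*

*(b) For every $\gamma>0$ there is $K$ such that, with probability at least $1-\gamma/2$,*
$$|\nu(I)|\le K(w\log n/n)^{1/2}\quad\text{for all intervals with }|I|\le w,\quad\tfrac{\log n}n\le w\le1,\tag{1}$$
$$K^{-1}\le\bar f\le K\text{ on }(0,X_{(n)}],\quad X_{(1)}\ge\tfrac1{Kn},\quad1-X_{(n)}\le\tfrac Kn,\quad\Xi(1)\le K.\tag{2}$$

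*(c) On this event, for $0<x<1$,*
$$|\bar f(x)-f^\star(x)|\le C\varepsilon_n+C\Big(\frac{\log n}{n\min(x,1-x)}\Big)^{1/2},\quad\|\bar f-f^\star\|_2\le C\varepsilon_n,\quad\|D\|_\infty\le C\varepsilon_n^2.\tag{3}$$
*Moreover, for $j\in\mathcal J$ and $v\in[x_{j-1},x_{j+2}]$,*
$$D(v)\le C\xi_jb^2,\qquad|\bar f(v)-f^\star(x_j)|\le C\xi_jb.\tag{4}$$

*Proof.* (a) For $w\ge1/n$,
$$\mathsf E\sup_{|v-x|\le w}|\nu(v)-\nu(x)|^4\le C(w/n)^2.$$
To see this, condition on the number of observations in the window and use the Dvoretzky–Kiefer–Wolfowitz inequality and the binomial fourth moment. If $Z(x)>\lambda b^2$ with $\lambda\ge1$, then for some $k\ge0$ the supremum of $|\nu(v)-\nu(x)|$ over $|v-x|\le2^k\sqrt\lambda\,b$ exceeds $4^k\lambda b^2/C$. Hence $\mathsf P\{Z(x)>\lambda b^2\}\le C\lambda^{-3}$, and $\mathsf E\xi_j^2\le C$.

For the jumps, write $X_{(i)}=Q(\Gamma_i/\Gamma_{n+1})$. Here $Q$ is the quantile function of $f^\star$, and $\Gamma_i$ is a sum of $i$ independent standard exponentials. The function $\log Q'$ is Lipschitz. Fix $i<n$ and let $h=\min(i,n-i,\lfloor n^{2/3}\rfloor)$. Except with probability $n^{-2}$, we have $(\Gamma_{i+h}-\Gamma_{i-h})/\Gamma_{n+1}\le4b\le4h^{-1/2}$.

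At a jump of $\bar f$, every chord of $\mathbb F_n$ from the left is at least as steep as every chord to the right. So, outside the exceptional event, a jump at $X_{(i)}$ implies
$$\max_{k\le h}\frac{\Gamma_i-\Gamma_{i-k}}k\le Y:=(1+Ch^{-1/2})\min_{k\le h}\frac{\Gamma_{i+k}-\Gamma_i}k.\tag{5}$$
The two sides are independent. Daniels (1945) showed that $\min_{k\le h}hU_{(k)}/k$ is uniform on $(0,1)$ when the $U_{(k)}$ are the order statistics of $h$ uniforms. Thus $Y$ has the law of $UG$, with $U$ uniform and independent of $G=(1+Ch^{-1/2})\Gamma_{h+1}/h$. Consequently the density of $Y$ is at most $\mathsf E\,G^{-1}\le1$, and
$$\mathsf E(Y-1)_+=\mathsf E\{(G-1)_+^2/(2G)\}\le C/h.$$

The left side of (5) is at most $v$ with probability $\mathsf P(\tau_v>h)$, where $\tau_v=\min\{k:\Gamma_k>kv\}$. This is the total progeny of a branching process with Poisson$(v)$ offspring. So $\mathsf P(\tau_v=\infty)\le2(v-1)_+$, and $\mathsf P(\tau_v=k)=e^{-kv}(kv)^{k-1}/k!$ (Dwass, 1969). The last expression integrates over $v>0$ to $k^{-2}$. Therefore (5) has probability at most $C/h+\sum_{k>h}k^{-2}\le C/h$.

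Except with exponentially small probability, only indices $i\le2f^\star(0)ny$ have $X_{(i)}\le y$. Summing over them bounds the expected number of jumps in $(0,y]$ by $C(\log n+y/b)\le Cy/b$.

(b) Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$ give (1). The upper bound on $\bar f$ follows from Daniels' theorem. The lower bound follows from the strong law and
$$\bar f(X_{(n)})\ge f^\star(1)\,\frac{\Gamma_{n+1}}n\,\min_{k\le n}\frac k{\Gamma_n-\Gamma_{n-k}}.$$
The bounds on the extreme observations are elementary, and the bound on $\Xi(1)$ follows from (a).

(c) In the formula
$$\bar f(x)=\inf_{0\le v<x}\sup_{v'\ge x}\frac{\mathbb F_n(v')-\mathbb F_n(v)}{v'-v},$$
take $v=x-w$ for an upper bound and $v'=x+w$ for a lower bound, with $w=\min(\varepsilon_n,x,1-x)$. With (1), this gives the first claim in (3) when $w\ge\log n/n$. Otherwise (2) suffices. The second claim follows by integration, again using (2).

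With $\lambda(v)=\mathbb F_n(x)+f^\star(x)(v-x)$, Condition F gives
$$\lambda(v)-Z(x)-C(v-x)^2\le\mathbb F_n(v)\le\bar F(v)\le\lambda(v)+Z(x),\qquad0\le v\le1.$$
Hence $D(x)\le Z(x)$, which is at most $C\varepsilon_n^2$ by (1). Taking $x=x_j$, and bounding $\bar f(v)$ by the chords of $\bar F$ over $[v-b,v]$ and $[v,v+b]$, gives (4). ∎

From now on the data satisfy (1) and (2). Constants $C$ depend only on $f^\star$, $\delta_0$ and $K$. In both versions $S\le Kn^{1/3}$.

Let $z_s=1-\hat\mu_s/\mu_s$. Under the prior these are independent, with density $\delta(1-z)^{\delta-1}$ on $(0,1)$. Put $\tilde f=\sum_s\omega_sk_{\hat\mu_s}$. For a set $J$ of components, define
$$g_J=\sum_{s\in J}\omega_s(k_{\mu_s}-k_{\hat\mu_s}),\qquad u_J(x)=\frac1x\sum_{s\in J}\omega_s1(\hat\mu_s<x\le\mu_s),$$
$$m_J=\sum_{s\in J}\omega_s(1-X_{(n)}/\mu_s)_+,\qquad R_J=\|u_J\|_2^2+m_J.$$
The subscript is dropped when $J$ contains all components. Thus $g=f-\tilde f$, and $m$ is the mass that $f$ puts beyond $X_{(n)}$. Direct integration gives
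$$f=\tilde f+u-B,\qquad B(x)=\int_x^\infty\frac{u(v)}v\,dv,\qquad\langle g_J,g_{J'}\rangle=\langle u_J,u_{J'}\rangle.\tag{6}$$
The last identity holds because $\langle k_\mu,k_{\mu'}\rangle=1/\max(\mu,\mu')$. It is the isometry associated with the Hardy operator (Brown et al., 1965).

**Lemma 2.** *For each $J$ and $\eta\in(0,1)$ there is a map $z\mapsto z'$, changing only the coordinates in $J$, such that $z_s'\le\eta z_s$ for $s\in J$, $u_J'\le u_J$ and $R_J'\le\eta R_J$. For every measurable set $E$,*
$$\Pi^n(z\in E\mid\omega)\le(\eta\delta_0)^{-|J|}\sup_{z\in E}\frac{L_n(\omega,z)}{L_n(\omega,z')}.$$

*Proof.* If $\delta\ge1$, take $z_s'=\eta z_s$, and note that the prior density is non-increasing. If $\delta<1$, multiply the uniform variable $U_s=1-(1-z_s)^\delta$ by $\eta\delta$. Since $\delta z_s\le U_s\le z_s$, this also gives $z_s'\le\eta z_s$. In both cases the image of the prior has density at most $(\eta\delta_0)^{-|J|}$ with respect to the prior. This proves the last claim, and $u_J'\le u_J$ is clear.

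Write $q_s=1/\hat\mu_s$. Then
$$\|u_J\|_2^2=\sum_{s,s'\in J}\omega_s\omega_{s'}\min_{i\in\{s,s'\}}\{q_iz_i-(q_i-q_s\wedge q_{s'})\}_+,$$
$$m_J=\sum_{s\in J}\omega_s\{X_{(n)}q_sz_s-(X_{(n)}q_s-1)\}_+ .$$
Each positive part has the form $(az-a')_+$ with $a,a'\ge0$. It therefore shrinks by at least the factor $\eta$. ∎

**Lemma 3.** *Let $f=f_\theta$ have positive likelihood, with $\mu_s\ge\hat\mu_s$ for all $s$. Let $P$ be the least concave majorant of the points $(\tau,\mathbb F_n(\tau))$, where $\tau$ runs over $0$ and the values $\mu_s\wedge X_{(n)}$. Let $p$ be its density. Then*
$$\ell(\hat f)-\ell(f)\ge nH^2(p,f),\qquad\ell(\bar f)-\ell(f)\ge nH^2(\bar f,f).$$
*Also $\hat F\le\bar F$, and $K^{-1}\le\hat f\le K$ on $(0,X_{(n)}]$.*

*Proof.* The function $\log f$ is non-increasing, and it is constant between consecutive $\tau$'s. Summation by parts gives $\int\log f\,d\mathbb F_n\le\int p\log f$. Equality holds when $f$ is replaced by $p$, because $P=\mathbb F_n$ at the jumps of $p$. Hence
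$$\ell(p)-\ell(f)\ge n\int p\log(p/f)\ge nH^2(p,f).$$
In the sieve version $p$ belongs to the sieve, so in both versions $\ell(\hat f)\ge\ell(p)$. The argument for $\bar f$ is the same.

Taking $f=\hat f$ shows that $\hat f$ equals its own $p$. Thus $\hat F\le\bar F$, with equality at $0$ and $X_{(n)}$. The bounds on $\hat f$ now follow from (2). ∎

Call $\omega$ *good* if $\sum_s(\sqrt{\omega_s}-\sqrt{\hat\omega_s})^2\le1/n$. The triangle inequality gives
$$\big(\sqrt{\tilde f}-\sqrt{\hat f}\big)^2\le\sum_s(\sqrt{\omega_s}-\sqrt{\hat\omega_s})^2k_{\hat\mu_s}.$$
For good $\omega$, the right side has integral at most $1/n$, and its value at $x$ is at most $1/\{n\max(x,X_{(1)})\}$. So
$$C^{-1}\le\tilde f\le C\text{ on }(0,X_{(n)}],\quad|\tilde f(x)-\hat f(x)|\le C(nx)^{-1/2},\quad\|\tilde f-\hat f\|_2\le Cn^{-1/2}.\tag{7}$$
In particular $f\le\tilde f(0+)\le C$.

**Lemma 4.** *Let $r=(\log n)/S$ in the setting of Theorem 1, and $r=b\log n$ in that of Theorem 2. Then $\|\hat f-f^\star\|_2\le Cr$. With posterior probability at least $1-n^{-3}$, the vector $\omega$ is good and $R\le Cr^2$.*

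*Proof.* The Dirichlet density is proportional to $e^{-\Phi}$, where $\Phi(\omega)=c\sum_s\hat\omega_s\log(\hat\omega_s/\omega_s)$ is convex, non-negative and zero at $\hat\omega$. Contracting the simplex toward $\hat\omega$ by a factor $\lambda\in(0,1)$ gives
$$\int_{\hat\omega+\lambda(\Delta(S)-\hat\omega)}e^{-\Phi}\ge\lambda^{S-1}\int_{\Delta(S)}e^{-\lambda\Phi}.$$
The choice $\lambda=1/n$ yields $\Pi_n\{\omega\ge(1-1/n)\hat\omega\}\ge n^{-S}$. The choice $\lambda=1/2$ and Markov's inequality yield $\Pi_n(\Phi>\sqrt n)\le2^Se^{-\sqrt n/2}$.

Also $\Pi_n(\max_sz_s\le1/n)\ge(\delta_0/n)^S$. If this event occurs and $\omega\ge(1-1/n)\hat\omega$, then $f\ge(1-1/n)^2\hat f$. Thus
$$\int L_n\,d\Pi_n\ge e^{-CS\log n}L_n(\hat\theta),$$
while $L_n\le L_n(\hat\theta)$ by Lemma 3. With posterior probability at least $1-n^{-3}$, it follows that $\Phi\le\sqrt n$ and $\ell(\hat f)-\ell(f)\le n^{1/3}\log^2n\le nr^2$. The first inequality makes $\omega$ good, since $c\ge n^{3/2}$.

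In the sieve version, let $q$ be the histogram of $f^\star$ on $S$ equal cells. It belongs to the sieve. By (3) and integration by parts,
$$\ell(\bar f)-\ell(\hat f)\le\ell(\bar f)-\ell(q)=n\int\bar f\log(\bar f/q)+n\int\log q\,dD\le Cn(S^{-2}+\varepsilon_n^2).\tag{8}$$
So, in both versions, Lemma 3 bounds $H^2(\bar f,\hat f)$ and $H^2(\bar f,f)$ by $Cr^2$. These densities are bounded, and $m\le H^2(\bar f,f)$. The claims follow from (3), (6) and (7). ∎

### 4.2 Proof of Theorem 1

On an interval of length $l$ in $[0,1]$, every constant is at $L_1$ distance at least $\kappa l^2/4$ from $f^\star$. Since $f$ has at most $S$ jumps,
$$\|f-f^\star\|_1\ge\kappa/\{4(S+1)\}.$$
The same bound holds for $\hat f$. By (3), (8) and Lemma 3, $\|\hat f-f^\star\|_1\le C(S^{-1}+\varepsilon_n)$. Also $\rho_n\le S^{-1}+\varepsilon_n$. It therefore remains to bound $\|f-\hat f\|_1$. Fix a good $\omega$.

*Step 1: posterior draws nearly maximize the likelihood.* Let $z$ satisfy $R\le Cr^2$. Apply Lemma 2 to all components with $\eta=(\log n)^{-12}$, and call the resulting density $f'$. Put $\sigma=\sqrt\eta\,r=(\log n)^{-5}/S$. By (6) and (7),
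$$f'\ge(1-\eta)\tilde f,\qquad\|f'-\hat f\|_2\le C\sigma,\qquad m'\le C\sigma^2.$$
Hence $\phi=\log(\hat f/f')1_{(0,X_{(n)}]}$ has total variation at most $C$, and $\|\phi\|_2\le C\sigma$.

Divide $(0,1]$ into $\lceil1/\sigma\rceil$ equal cells, and let $\bar\phi$ be the function of cell averages of $\phi$. By (1),
$$\Big|\int\bar\phi\,d\nu\Big|\le C(\sigma\log n/n)^{1/2}\,\|\phi\|_1/\sigma\le C(\sigma\log n/n)^{1/2}.$$
Integration by parts within each cell gives the same final bound for $|\int(\phi-\bar\phi)\,d\nu|$. Moreover,
$$\int\phi\hat f\le\int_0^{X_{(n)}}\frac{(\hat f-f')^2}{f'}+m'\le C\sigma^2.$$
Using $n\ge S^3$ in the last step,
$$\begin{aligned}
\frac{\ell(\hat f)-\ell(f')}n&=\int\phi\hat f+\int\phi(f^\star-\hat f)+\int\phi\,d\nu\\
&\le C\{\sigma^2+\sigma r+(\sigma\log n/n)^{1/2}\}\le\frac C{(S\log n)^2}\le C\rho_n^2 .
\end{aligned}$$
By Lemma 2, the conditional posterior probability that $R\le Cr^2$ and $\ell(\hat f)-\ell(f)>A_1n\rho_n^2$ is at most
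$$(\eta\delta_0)^{-S}e^{-(A_1-C)n\rho_n^2}.$$
Since $n\rho_n^2\ge S\log\log n$, this is at most $n^{-3}$ for a large constant $A_1$.

*Step 2: near maximizers have barely moved.* Suppose that $R\le Cr^2$ and $\ell(\hat f)-\ell(f)\le A_1n\rho_n^2$. Take $p$ from Lemma 3, so that $H(p,f)\le C\rho_n$. Both $P(x)$ and $F(x)$ are at most $Cx$. The Cauchy–Schwarz inequality therefore gives
$$|P(x)-F(x)|\le C\rho_n\sqrt x.\tag{9}$$

If consecutive $\tau$'s are a distance $l$ apart, then $\kappa^2l^3/12\le\|f-f^\star\|_2^2\le Cr^2$. So linear interpolation of $F^\star$ at the $\tau$'s has error at most $Cr^{4/3}$. On $[0,X_{(n)}]$ this gives
$$P\ge F^\star-Cr^{4/3}-\|\nu\|_\infty .$$
On the other hand,
$$\tilde F\le\bar F+Cn^{-1/2}\le F^\star+\|\nu\|_\infty+Cn^{-1/2}.$$
By (1), $\|\nu\|_\infty+n^{-1/2}\le Cr^{4/3}$, and $P=\tilde F=1$ beyond $X_{(n)}$. Consequently
$$\tilde F(x)-P(x)\le C\min(x,r^{4/3}).\tag{10}$$

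Now use the direction of the displacements. Every component contributes non-negatively to $\tilde F-F$, and component $s$ contributes $\omega_sz_sx/\hat\mu_s$ at $x\le\hat\mu_s$. Also $\|k_{\mu_s}-k_{\hat\mu_s}\|_1=2z_s$. Thus (9) and (10) give
$$\tfrac12\|f-\tilde f\|_1\le\sum_s\omega_sz_s\le\int_0^1\frac{\tilde F(x)-F(x)}x\,dx\le C\rho_n+Cr^{4/3}\log n .$$
The last term is at most $C/(S\log n)$, because $S\ge(\log n)^{10}$. Together with (7) and Lemma 4, this proves the theorem. ∎

*Proof of Corollary 1.* Work on the data event of Theorem 1, and let $e(x)=\int|f(x)-\hat f(x)|\,\Pi^n(df)$. Then $\int e\le C\rho_n$. So the posterior mean is within $C\rho_n$ of $\hat f$, and either inflated ball lies within $CM_n\rho_n=o(1/S)$ of $\hat f$. Since $\|\hat f-f^\star\|_1\ge\kappa/\{4(S+1)\}$, neither ball contains $f^\star$.

By Markov's inequality, the stretched interval at $x$ lies within $CM_ne(x)/\alpha$ of $\hat f(x)$. For any $\lambda>0$, the set $\{x\in[0,1]:|\hat f(x)-f^\star(x)|\le\lambda\}$ has measure at most $2(S+1)\lambda/\kappa$. The covered set therefore has measure at most
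$$\frac{2(S+1)\lambda}\kappa+\frac{CM_n\rho_n}{\alpha\lambda}.$$
Take $\lambda=(M_n\rho_n/S)^{1/2}$. As $\gamma$ is arbitrary, both claims follow. ∎

### 4.3 Proof of Theorem 2

Here $\hat f=\bar f$. Fix a good $\omega$. By (7), the second bound in (4) also holds for $\tilde f$. In particular,
$$\tilde f(x_{j-1})-\tilde f(x_{j+2})\le C\xi_jb,\qquad j\in\mathcal J.\tag{11}$$
Let $W=1/f^\star$ on $(0,X_{(n)}]$ and $V=D/f^\star$ on $\bigcup_{j\in\mathcal J}I_j$, both being zero elsewhere. Define
$$N_J=\sum_{s\in J}\frac{\omega_s}{\mu_s}V(\mu_s)\ge0,\qquad\mathcal E(z)=\frac12\int g^2W+m+N .$$

**Lemma 5.** *Uniformly over $z$ with $R\le b^2\log^3n$,*
$$\ell(\hat f)-\ell(f)=n\mathcal E(z)+O(n^{1/4}).$$

*Proof.* By (6), $f(x)\ge\tilde f(x)-\|u\|_2/\sqrt x$. Applied at $X_{(n)}$, this gives $C^{-1}\le f\le C$ on $(0,X_{(n)}]$.

Let $\beta=n^{-1/8}\log n$ and $\mathcal U=(n^{-3/4},1-n^{-3/4})$. By (3) and (7), both $\hat f$ and $\tilde f$ are within $C\beta$ of $f^\star$ on $\mathcal U$. The same is true of $f$, for the following reasons.

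- We have $\|f-f^\star\|_2\le Cb\log^{3/2}n$. Averaging the monotone function $f$ over an adjacent interval of length $n^{-1/8}$ gives the upper bound for $x\ge n^{-1/8}$ and the lower bound for $x\le1/2$.
- For $x\ge1/2$, the lower bound follows from $f\ge\tilde f-\|u\|_2/\sqrt x$.
- For $x<n^{-1/8}$, we have $f(x)\le F(x)/x\le\tilde F(x)/x\le f^\star(0)+C\beta$, by integrating the pointwise bounds in (3) and (7).

The function $D$ vanishes at $0$ and at the jumps of $\hat f$. Summation by parts gives the exact identity
$$\frac{\ell(\hat f)-\ell(f)}n=\int_0^{X_{(n)}}\Big(\hat f\log\frac{\hat f}f-\hat f+f\Big)+m+\sum_{\tau<X_{(n)}}D(\tau)\log\frac{f(\tau)}{f(\tau+)},$$
where $\tau$ runs over the jumps of $f$.

The integrand is $\{1+O(\beta)\}(f-\hat f)^2/(2f^\star)$ on $\mathcal U$, and it is bounded elsewhere. With (7), the integral equals $\frac12\int g^2W+O(n^{-3/4})$.

In the sum, the logarithms add up to at most $C$, and $D\le Cn^{-3/4}$ outside $\mathcal U$ by (1) and (2). Inside $\mathcal U$, each logarithm is $\{1+O(\beta)\}\{f(\tau)-f(\tau+)\}/f^\star(\tau)$. The jumps in $\mathcal U\setminus\bigcup_{j\in\mathcal J}I_j$ add up to $O(\beta)$. Since $\beta\|D\|_\infty=O(n^{-3/4})$, the sum equals $N+O(n^{-3/4})$. ∎

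Up to a term that does not involve the coordinates in $J$, the energy $\mathcal E$ equals
$$\mathcal E_J=\frac12\int g_J^2W+m_J+\int g_Jg_{J^c}W+N_J .$$
The next lemma localizes the problem. It shows that, to leading order, the other components can only penalize a displacement.

**Lemma 6.** *Let $y\in[n^{-1/12},1]$ and $J\subset\{s:\hat\mu_s\le y\}$. Suppose that $\|u_{J^c}\|_2\le C_1b$. Then, with $C$ depending also on $C_1$,*
$$C^{-1}R_J-Cyb^2\le\mathcal E_J-\frac{\langle u_J,u_{J^c}\rangle}{f^\star(0)}\le CR_J+C\,\Xi(y)\,yb^2 .$$

*Proof.* Beyond $X_{(n)}$ we have $0\le g_J\le C$, so $\int_{X_{(n)}}^\infty g_J^2\le Cm_J$. By (6), the quantity $\frac12\int g_J^2W+m_J$ therefore lies between $R_J/C$ and $CR_J$.

For $x>y$ we have $0\le g_J(x)\le u_J(x)$, and $xu_J(x)$ is non-increasing. Integrating $u_J^2$ over $(y,2y)$ shows that
$$0\le g_J(x)\le\sqrt{2y}\,\|u_J\|_2/x,\qquad x\ge2y.\tag{12}$$
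Splitting the integral at $2y$ now gives $\int\min(x,1)^2g_J(x)^2\,dx\le8y\|u_J\|_2^2$. Since $|W(x)-1/f^\star(0)|\le C\min(x,1)$, it follows from (6) that
$$\Big|\int g_Jg_{J^c}W-\frac{\langle u_J,u_{J^c}\rangle}{f^\star(0)}\Big|\le C\sqrt y\,b\,\|u_J\|_2 .$$
This is at most an arbitrarily small multiple of $R_J$ plus a constant multiple of $yb^2$. As $N_J\ge0$, the lower bound follows.

For the upper bound it remains to estimate $N_J$. Put $f_J=\sum_{s\in J}\omega_sk_{\mu_s}$. By monotonicity and (11), for $j\in\mathcal J$,
$$\sum_{s\in J,\ \mu_s\in I_j}\frac{\omega_s}{\mu_s}\le\frac1b\Big(\int_{I_{j-1}}f_J-\int_{I_{j+1}}f_J\Big)\le C\xi_jb+\frac1b\int_{I_{j-1}\cup I_{j+1}}|g_J| .$$
By (4), block $j$ contributes at most $C\xi_j^2b^3+C\int_{I_{j-1}\cup I_{j+1}}g_J^2$ to $N_J$. The blocks with $j\le2y/b$ thus contribute at most $C\,\Xi(y)\,yb^2+CR_J$. By (3) and (12), the remaining blocks contribute at most
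$$C\varepsilon_n^2\,g_J(2y)\le R_J+C\varepsilon_n^4/y\le R_J+Cyb^2 .\qquad∎$$

**Lemma 7.** *For each $y\in[n^{-1/12},1]$, with posterior probability at least $1-3n^{-3}$, the vector $\omega$ is good and*
$$R\le Cb^2,\qquad\int_0^yu^2\le C\,\Xi(y)\,yb^2 .$$

*Proof.* Take $J=\{s:\hat\mu_s\le y\}$, so that $|J|\le\Xi(y)y/b$ and $u=u_J$ on $(0,y]$. Consider $z$ with $R\le b^2\log^3n$ and $\|u_{J^c}\|_2\le C_1b$, and apply Lemma 2 to $J$. The map increases neither $R$ nor $\langle u_J,u_{J^c}\rangle$. For a small enough constant $\eta$, Lemma 6 gives
$$\mathcal E(z)-\mathcal E(z')\ge R_J/C-C\,\Xi(y)\,yb^2 .$$
We have $nyb^2=y/b\ge n^{1/4}$, so the error in Lemma 5 is at most $Cy/b$. By Lemma 2, the set of these $z$ with $R_J>A_2\Xi(y)yb^2$ has conditional posterior probability at most
$$(\eta\delta_0)^{-|J|}\exp\{-(A_2/C-C)\,\Xi(y)\,y/b\}.$$
This is at most $e^{-y/b}\le n^{-3}$ for a large constant $A_2$.

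Use this first with $y=1$, when $J^c$ is empty. With Lemma 4 and (2), it gives $R\le Cb^2$. Since $0\le u_{J^c}\le u$, that bound supplies $C_1$ for general $y$. ∎

The last lemma shows that each dyadic interval contributes to the bias $B$. Write $a_s=\omega_s/\hat\mu_s$ for the jump of $\tilde f$ at $\hat\mu_s$.

**Lemma 8.** *For each $\Lambda\ge1$ there is $a_0>0$ with the following property. For large $n$, if $y\in[n^{-1/12},1/4]$ and $\Xi(2y)\le\Lambda$, then with posterior probability at least $1-4n^{-3}$,*
$$\sum_{s:\ y/2\le\hat\mu_s<y}a_sz_s\ge a_0b .$$

*Proof.* Let $J_0$ be the index set of the sum. By (3), (7), (11) and the bound on $\Xi(2y)$,
$$|J_0|\le2\Lambda y/b,\qquad\sum_{J_0}a_s=\tilde f(y/2)-\tilde f(y)\ge\kappa y/4,\qquad\sum_{J_0}a_s^2\le C\Lambda yb .$$
Let $J_1=\{s\in J_0:a_s\ge\kappa b/(16\Lambda)\}$. Then $\sum_{J_1}a_s\ge\kappa y/8$, and the Cauchy–Schwarz inequality gives $|J_1|\ge y/(C\Lambda b)$.

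Fix $\zeta\in(0,1/2)$ and $J\subset J_1$ with $|J|\ge|J_1|/2$. Let $E_J$ be the set of $z$ that satisfy the conclusions of Lemma 7 at $2y$ and have $\mu_s-\hat\mu_s\le\zeta b$ for all $s\in J$. Define $z'$ by multiplying these displacements by $1/\zeta$.

The new displacements are at most $b$. So $u_J'$ vanishes outside $[y/2,2y]$, it is at most $C\xi_jb$ on $I_j$ by (11), and $m_J'=0$. Therefore $R_J'\le C\Lambda yb^2$, and
$$\langle u_J',u_{J^c}\rangle\le\|u_J'\|_2\Big(\int_0^{2y}u^2\Big)^{1/2}\le C\Lambda yb^2 .$$
Also $R'\le C\Lambda b^2$, so Lemma 5 applies to both configurations. With Lemma 6, it gives
$$L_n(\omega,z)/L_n(\omega,z')\le e^{C\Lambda y/b}.$$

On $[\hat\mu_s,\hat\mu_s+b]$ the Pareto density varies by a factor of at most $(1+2b/y)^{\delta+1}$. This is at most $2$, because $b/y\le n^{-1/4}$ and $\delta\le n^{1/5}$. A change of variables now yields
$$\Pi^n(E_J\mid\omega)\le(2\zeta)^{|J|}e^{C\Lambda y/b}.$$
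There are at most $2^{2\Lambda y/b}$ choices of $J$, each with $|J|\ge y/(2C\Lambda b)$. For a small enough constant $\zeta$, the union of the $E_J$ therefore has conditional posterior probability at most $e^{-y/b}$.

Suppose that $z$ lies outside this union and satisfies the conclusions of Lemma 7. Then at least half of the components in $J_1$ have $\mu_s-\hat\mu_s>\zeta b$, and hence $z_s\ge\zeta b/(2y)$. The sum in the lemma is then at least
$$\frac y{2C\Lambda b}\cdot\frac{\kappa b}{16\Lambda}\cdot\frac{\zeta b}{2y}=:a_0b .\qquad∎$$

To finish, fix $y\in[n^{-1/12},1/8]$. Put $y_k=2^ky$, and let $k_*$ be the largest $k$ with $y_k\le1/4$. Then $k_*\ge1$ and $k_*\asymp\log(1/y)$. By Lemma 1(a) and Markov's inequality, there is $\Lambda$, free of $n$ and $y$, such that
$$\Xi(y)\le\Lambda\qquad\text{and}\qquad\sum_{k=0}^{k_*+1}\Xi(y_k)\le\Lambda k_*/2$$
with probability at least $1-\gamma/2$. On this event, at least half of the indices $k\in\{1,\dots,k_*\}$ have $\Xi(2y_k)\le\Lambda$.

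Apply Lemma 8 at these $y_k$, and Lemma 7 at all of $y_0,\dots,y_{k_*}$. The total exceptional posterior probability is $O(n^{-3}\log n)\le1/n$. Outside the exceptional set, for $x\in[y/2,y]$,
$$B(x)\ge\sum_{s:\ \hat\mu_s\ge y}a_sz_s\ge a_0k_*b/2 .$$
The Cauchy–Schwarz inequality gives the matching upper bound
$$B(x)\le\sum_{k=0}^{k_*}\Big(\frac1{y_k}\int_0^{y_k}u^2\Big)^{1/2}+C\|u\|_2\le C\Lambda k_*b .$$

By (6), $f^\star-f=B-u+(f^\star-\tilde f)$. By Lemma 7, (4) and (7),
$$\int_{y/2}^y\big(u+|f^\star-\tilde f|\big)^2\le C\Lambda yb^2 .$$
Thus $u+|f^\star-\tilde f|\le a_0k_*b/4$ on $[y/2,y]$, outside a set of measure at most $C\Lambda y/(a_0k_*)^2$. This proves Theorem 2. ∎

*Proof of Corollary 2.* If $f^\star(x)\in\mathcal C_n(x)$, then $\Pi^n\{f(x)\ge f^\star(x)\}\ge\alpha/2$. By Theorem 2 and Fubini's theorem, the average coverage over $[y/2,y]$ is therefore at most
$$\gamma+\frac2\alpha\Big\{\frac{2A}{\log^2(1/y)}+\frac1n\Big\}.$$
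Let $n\to\infty$, then $y_0\downarrow0$, and then $\gamma\downarrow0$. This proves (a). Part (b) follows from Theorem 2 with $y=n^{-1/12}$. ∎

## 5 Conclusion

For densities satisfying Condition F, Martin's concentration theorem cannot be strengthened to a coverage theorem under his tuning. With his number of components, the logarithmic factor is real and the posterior is too narrow to reflect it. With Grenander's estimator as the center, the one-sided movements of the locations add up to a bias of order $n^{-1/3}\log(1/x)$ at most small $x\ge n^{-1/12}$.

The exponential and half-normal densities in Martin's simulations have unbounded support, so they lie outside Condition F. His tables are nevertheless consistent with Theorem 2. Coverage is lowest at the point nearest the origin, and there it falls from 0.943 to 0.934, and from 0.896 to 0.865, as $n$ goes from 100 to 200.

Several cases remain open. Corollary 1 requires $S_n^3\log\log n=o(n)$, and I have not shown that $\rho_n$ is the exact radius. For the clinical version, I have not treated inflated intervals or identified the limiting coverage at a given point. Finally, the proofs rely on both the large Dirichlet precision and the one-sided Pareto law, so they do not rule out a repair that relaxes either one.
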